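# Data-dependent Bounds for General Predictors in Multi-Armed Bandits: A Dichotomy and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, every rule that predicts the next loss vector from the past yields a regret bound in terms of its squared error $\mathcal E$. A bandit learner cannot evaluate such a rule, because most of the past is hidden. We determine which kinds of dependence on the past still permit such a bound. If each of the $K$ arms is predicted by an arbitrary function of its own last $k$ losses, then regret $O(\sqrt{k\mathcal E\ln K}+k^2K\ln T)$ is attainable without knowing $\mathcal E$, together with logarithmic regret in the stochastic regime. If one prediction may read one past loss of another arm, then for $K\ge3$ the regret can be $\Omega(\sqrt T)$ with $\mathcal E\le1$. Our leading term is optimal up to a constant against adversaries that adapt with a lag, and up to $\sqrt{\ln K}$ against oblivious ones. A variant requires only the comparator to be predictable. For example, it has regret $O(K\ln^3T)$ against a band-limited arm, whatever the other arms do.

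**Keywords:** multi-armed bandits, predictable sequences, adaptive bounds, best-of-both-worlds

## 1 Introduction

In the multi-armed bandits problem (Auer et al., 2002), a learner picks an arm $I_t\in[K]$ in each of $T$ rounds and sees only the entry $\ell_{t,I_t}$ of a loss vector $\ell_t$. It is evaluated by the pseudo-regret
$$R_T=\max_{a\in[K]}R_{T,a},\qquad R_{T,a}=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,a}).$$
Data-dependent bounds replace the horizon in the worst-case rate $\sqrt{KT}$ by a measure of how hard the losses are. Nguyen et al. (2025) obtained such bounds for sparsity, variation and small losses, each with a best-of-both-worlds (BOBW) guarantee, and asked which further measures can be handled.

Each of these measures controls the error of a simple predictor, such as a constant or the running mean. With full information, optimistic follow-the-regularized-leader (FTRL) handles every predictor at once (Rakhlin and Sridharan, 2013). With bandit feedback the inputs of the predictor are hidden, and progress has come one predictor at a time: the running mean (Hazan and Kale, 2011), then the previous loss (Wei and Luo, 2018; Bubeck et al., 2019; Zhang, 2026a). These bounds gain nothing in $T$ on oscillating, seasonal or autoregressive losses, which can be almost perfectly predictable while their variation and path length grow linearly.

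We treat all finite-memory predictors together. Our learner uses FTRL without an optimistic term. It stays on one arm long enough to compute that arm's prediction, and uses this single number in two ways: as a baseline when sampling another arm, and as a signal for when to leave. The profit from leaving pays for the variance of the loss estimates.

### 1.1 Main Contributions and Techniques

- Section 2 introduces a paired-comparison estimator and proves one regret inequality, Lemma 2, from which all our upper bounds follow.
- Section 3 gives a BOBW algorithm for every finite class of predictors in which each arm is predicted from its own past (Theorem 3). No other dependence pattern admits such a guarantee (Theorem 4). The factor $\sqrt k$ is necessary, and so is the factor $\sqrt{\ln K}$ against lagged adversaries (Theorem 5).
- The same lower-bound method gives $\Omega(\sqrt{ST\ln(eK/S)})$ for $S$-sparse signed losses. Thus the sparse rate of Nguyen et al. (2025) is tight once the adversary may adapt.
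- Section 4 bounds the regret by the prediction error of the comparator alone (Theorem 6). Its simplest case is the second-order path-length bound for the best arm, which Wei and Luo (2018, Section 3.2) left open.

**Table 1.** Leading terms. Here $V_1=\sum_t\|\ell_t-\ell_{t-1}\|_1$, and the other quantities are defined in Section 1.2.

| Result | Predictor | Adversarial | Stochastic |
|---|---|---|---|
| Nguyen et al. (2025) | zero | $\sqrt{ST\ln K}$ | $S\ln K\ln T/\Delta_{\min}$ |
| Nguyen et al. (2025) | mean | $\sqrt{Q\ln K}$ | $K\ln T/\Delta_{\min}$ |
| Bubeck et al. (2019) | previous loss | $\tilde O(K^{1/3}V_1^{1/3}T^{1/6})$ | – |
| Zhang (2026a), tuned | previous loss | $\sqrt{K\mathcal E_\infty\ln T}$ | – |
| **Theorem 3** | any local | $\min\{\sqrt{k\mathcal E\ln K},\sqrt{kK\mathcal E_\infty}\}$ | $k\sum_{i\ne i^*}\ln T/\Delta_i$ |
| Wei and Luo (2018), tuned | previous loss of $a$ | $\tilde O(K\sqrt{\sum_t\lvert\ell_{t,a}-\ell_{t-1,a}\rvert})$ | – |
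| **Theorem 6**, tuned | any local, on $a$ only | $\sqrt{kK\mathcal E_a\ln T}$ | – |

Appendix A discusses related works and the ideas we borrow.

### 1.2 Problem Setup

Let $K\ge2$, $k\ge1$, $T\ge\max(K,2k)$ and $\ell_t\in[-1,1]^K$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Adversaries.** An adversary is *$d$-lagged* if $\ell_t$ is a function of its private randomness and $I_1,\dots,I_{t-d}$. An oblivious adversary is $d$-lagged for every $d$. Our upper bounds hold for $d=3k$. Some lag is needed: for $d=1$ and the previous-loss predictor, Bubeck et al. (2019, Theorem 1) force regret $\Omega(\sqrt{K\mathcal E})$.

The *self-bounding regime* (Zimmert and Seldin, 2021) means that $R_T\ge\mathbb E\sum_t\Delta_{I_t}-C$, where $C\ge0$, $\Delta_{i^*}=0$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i>0$. It includes i.i.d. losses with a unique best arm, with $C=0$.

**Predictors.** A *pattern* is a family of sets $D_i\subseteq[K]\times[k]$, one for each arm. A predictor $f$ with this pattern specifies, for every $t>k$ and every $i$, a value $m^f_{t,i}\in[-1,1]$ as a function of $(\ell_{t-u,j})_{(j,u)\in D_i}$. The learner knows these functions but is not told their arguments. The pattern and the predictor are *local* if $D_i\subseteq\{i\}\times[k]$ for all $i$. We call $k$ the *memory*.

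For a finite class $\mathcal F$ of predictors, define
$$\mathcal E_i=\min_{f\in\mathcal F}\mathbb E\sum_{t>k}(\ell_{t,i}-m^f_{t,i})^2,\qquad \mathcal E=\sum_i\mathcal E_i,\qquad \mathcal E_\infty=\min_{f\in\mathcal F}\mathbb E\sum_{t>k}\|\ell_t-m^f_t\|_\infty^2 .$$
For a fixed loss sequence, the predictor $m_t=\ell_{t-1}$ has $\mathcal E\le\min(2V_1,4Q,4ST)$. Here $Q=\min_\mu\sum_t\|\ell_t-\mu\|_2^2$ is the total variation and $S=\max_t\|\ell_t\|_0$ is the sparsity.

## 2 FTRL with Paired Comparisons

We work on $\mathcal X=\{x:\sum_ix_i=1,\ x_i\ge1/T\}$. For $\alpha\in(0,1)$ let
$$h_\alpha(x)=\frac{\sum_ix_i^\alpha-1}{\alpha(1-\alpha)},\qquad H_\alpha=\frac{K^{1-\alpha}-1}{\alpha(1-\alpha)}.$$
By concavity, $\frac KTH_\alpha\le h_\alpha\le H_\alpha$ on $\mathcal X$.

Every FTRL objective below is a linear function plus $-\gamma\sum_i\ln x_i-\sum_\alpha\beta_\alpha h_\alpha(x)$, with finitely many $\beta_\alpha\ge0$. Its Hessian is diagonal with entries $1/(x_iw(x_i))$, where
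$$w(y)=\Big(\gamma/y+\sum_\alpha\beta_\alpha y^{\alpha-1}\Big)^{-1}.$$
The function $w$ is nondecreasing and $w(y)/y$ is nonincreasing. Hence
$$w(y)\le y/\gamma,\qquad \beta_\alpha w(y)\le y^{1-\alpha},\qquad w(y)\le w(y')(1+y/y').\tag{1}$$
At the minimizer $p$ of the objective, set
$$\tilde p_i=\min(p_i,1-p_i),\qquad \omega_i=w(\tilde p_i),\qquad \|g\|^2=\sum_ip_iw(p_i)g_i^2 .$$

We estimate losses from differences between two arms. If one arm served as the baseline for all others, its prediction error would be charged $K$ times. The following coupling charges every arm only a constant number of times.

Sort the arms by increasing $p_i$. Give them consecutive half-open intervals $\mathcal I_i\subset(0,1]$ of lengths $p_i$. Draw $U,\xi$ independently and uniformly from $(0,1]$. Let $A$ and $B$ be the arms whose intervals contain $U$ and $U'=U\sqrt\xi$. Set $v=0$ if $A=B$, and otherwise
$$v_j=\frac1{p_j}\Big(\mathbb 1\{A=j\}-\frac{2\,|\mathcal I_j\cap(0,U]|}{U}\Big).$$

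**Lemma 1.** *The arm $A$ has law $p$, the arm $B$ has a law $b\le2p$, and $|p_jv_j|\le2$ for all $j$. For every $x\in\mathbb R^K$, the vector $\mathbb E[(x_A-x_B)v]-x$ is a multiple of $\mathbf 1$. For every arm $i$,*
$$\mathbb E\big[\mathbb 1\{i\in\{A,B\}\}\,\|v\|^2\big]\le22\,\omega_i .$$

Algorithm 1 leaves two rules to be specified in the applications.

- A *tagging rule* assigns each arm a tag in $\{0,\dots,\lfloor\log_2T\rfloor\}$, as a function of the completed episodes.
- A *penalty rule* chooses $\rho_s$, a linear function plus a nonnegative combination of the functions $-h_\alpha$. We require $\rho_s=0$ when $\zeta_s=0$. We also require that some $g_s\in\nabla\rho_s(p_s)+\mathbb R\mathbf 1$ satisfies $\sum_ip_{s,i}|g_{s,i}|\le601\zeta_s$.

---

**Algorithm 1: FTRL with paired comparisons**

**Input:** a class $\mathcal F$ of local predictors with memory $k$; $\kappa=12k$, $\lambda=300\kappa^2$ and $\gamma\ge2\lambda$.

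Split time into windows $W_1,\dots,W_n$ of length $k$, with $n=\lfloor T/k\rfloor$. Play arbitrarily in leftover rounds. Toss independent fair coins $c_1,\dots,c_n$. Windows $s-1$ and $s$ form *episode $s$* if $(c_{s-1},c_s)=(0,1)$. Episodes are disjoint.

Let $F_1(x)=-\gamma\sum_i\ln x_i$. In window $s$ use $p_s=\arg\min_{\mathcal X}F_s$. At its end set
$$F_{s+1}=F_s+\langle\hat\ell_s,\cdot\rangle+\rho_s .$$
Unless set below, $\hat\ell_s=0$ and $\zeta_s=0$. Outside episodes, draw $I_t\sim p_s$.

In episode $s$, write $p=p_{s-1}=p_s$. Draw $\tau$ uniformly from $W_s$, and draw one of the three modes below uniformly. The mode picks an *anchor*, which is played throughout both windows except possibly in round $\tau$. The learner can therefore compute the anchor's predictions for round $\tau$.

- **Compare.** Draw $(A,B,v)$. With probability $1/2$, anchor at $B$, play $A$ in round $\tau$, and set $Y=\ell_{\tau,A}-m_{\tau,B}$. Otherwise anchor at $A$, play $B$ in round $\tau$, and set $Y=m_{\tau,A}-\ell_{\tau,B}$. Set $\hat\ell_s=\kappa Yv$.
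- **Repeat.** Anchor at $I\sim r=(3p-b)/2$ and stay there. With $\delta=(\ell_{\tau,I}-m_{\tau,I})/2$, set
$$\hat\ell_s=\kappa\delta\,(e_I-p_I\mathbf 1)/r_I,\qquad \zeta_s=\kappa^2\omega_I\delta^2/r_I .$$
Define $\zeta_s(f)$ in the same way, with $m^f$ in place of $m$.
- **React.** Anchor at $I\sim p$. In round $\tau$, with probability $\lambda\omega_I(1+m_{\tau,I})/p_I$, play instead an arm drawn proportionally to $\omega$.

**Predictions.** Let $\mathcal T_{i,q}$ be the set of Repeat episodes with anchor $i$ in which $i$ has tag $q$. If $i$ currently has tag $q$, then $m_{t,i}=\sum_f\pi(f)m^f_{t,i}$. The weights are $\pi(f)\propto\exp(-\sum\zeta_{s'}(f))$, summing over the completed episodes $s'\in\mathcal T_{i,q}$.

---

By Lemma 1, $r\ge p/2$. By (1), the probability in React is at most one, and $\zeta_s\le2\kappa^2/\gamma\le1/300$.

**Lemma 2.** *Let $u_a=(1-K/T)e_a+\mathbf 1/T$. Against every $3k$-lagged adversary,*
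$$R_{T,a}\le\gamma K\ln T+2K+4k+\mathbb E\sum_s\big(601\zeta_s+\rho_s(u_a)-\rho_s(p_s)\big).$$

*Proof (Sketch).* By Lemma 1, the stability term is bounded by two quantities: the $\omega$-weighted prediction error, and the $\omega$-weighted variance across arms of $(\ell_t+m_t)/2$. React reduces the learner's loss in proportion to the $\omega$-weighted covariance of $m_t$ and $\ell_t$. That covariance is at least the second quantity minus a multiple of the first. So only the prediction error remains, and $\zeta_s$ estimates it without bias. Appendix B has the full proof. ∎

## 3 Application I: BOBW Bounds with Unknown Prediction Error

Define
$$\Lambda(y)=2+\ln^+\frac{K}{\max(1,y/T)},\qquad \alpha_q=1-\frac1{\Lambda(4^q/k)},\qquad \Gamma=(k^2+\ln|\mathcal F|)K\ln T .$$
Take $\gamma=2\lambda$. In episode $s$, give every arm the tag $q_s=\lfloor\log_2(1+\sum_{s'<s}\zeta_{s'})\rfloor$ and use
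$$\rho_s(x)=-\frac{\zeta_s}{3}\sum_{\alpha\in(1/2,\ \alpha_0,\ \alpha_{q_s})}\frac{h_\alpha(x)}{h_\alpha(p_s)},\tag{2}$$
where the three exponents are counted with multiplicity. This is a form of stability-penalty matching (Ito et al., 2024; Nguyen et al., 2025), since the penalty $-\rho_s(p_s)$ equals $\zeta_s$.

**Theorem 3.** *Let $\mathcal F$ be a finite class of local predictors with memory $k$. Against every $3k$-lagged adversary, Algorithm 1 with rule (2) satisfies both of the following.*

- *In the adversarial regime,*
$$R_T\lesssim\min\Big\{\sqrt{k\mathcal E\,\Lambda(\mathcal E)},\ \sqrt{kK\mathcal E_\infty}\Big\}+\Gamma .$$
- *In the self-bounding regime, with $G=\sum_{i\ne i^*}1/\Delta_i$,*
$$R_T\lesssim kG\ln T+\sqrt{CkG\ln T}+\Gamma .$$
*If $\mathcal F=\{f\}$ and $\|\ell_t-m^f_t\|_2^2\le\nu$ for all $t>k$, this also holds with $G=\nu\ln K/\Delta_{\min}$.*

The predictors need not be linear or continuous, and the best predictor may differ between arms.

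**Remark.** Take $k=1$ and $m_t=\ell_{t-1}$. One algorithm then has the leading terms $\sqrt{Q\ln K}$, $\sqrt{ST\ln(eK/S)}$ and $\sqrt{KT}$ without knowing $Q$ or $S$, as well as the stochastic rates in Table 1. This case also contains the $\ell_1$ and $\ell_2$ path-length bounds asked for by Bubeck et al. (2019) and Nguyen et al. (2025).

### 3.1 Proof Sketch for Theorem 3

Lemma 2 reduces the theorem to bounding $Z=\sum_s\zeta_s$. Once this running sum reaches $z$, rule (2) has made $\beta_\alpha\gtrsim z/H_\alpha$. By (1), the remaining terms then contribute about $kH_\alpha\mathcal E/z$, and optimizing $z$ gives the adversarial bound. In the self-bounding regime, both $h_\alpha(p)$ and the $\tilde p_i$ vanish as $p$ concentrates on $i^*$, so their product is controlled by the regret itself. Appendix C has the details.

### 3.2 Lower Bounds

The first result shows that locality is exactly the right condition.

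**Theorem 4.** *Let $K\ge3$. Every non-local pattern has a predictor for which every algorithm suffers $R_T\gtrsim\sqrt T$ against some oblivious adversary with $\mathcal E\le1$.*

The second shows that the rate in Theorem 3 cannot be improved.

**Theorem 5.** *Let $K\ge4$ and $d\ge1$.*

*(a) Suppose $kK^2\le V\le KT/(2k)$. There is a local predictor with memory $k$ for which every algorithm suffers $R_T\gtrsim\sqrt{kV}$ against some oblivious adversary with $\mathcal E_i\le V/K$ for all $i$.*

*(b) Suppose $k(d+1)^2K^2\ln K\le V\le T/k$. There is a local predictor with memory $k$ for which every algorithm suffers $R_T\gtrsim\sqrt{kV\ln K}$ against some $d$-lagged adversary with $\mathcal E\le V$.*

*(c) Suppose $S\in[K]$ and $ST\ge d^2K^2\ln(eK/S)$. Every algorithm suffers $R_T\gtrsim\sqrt{ST\ln(eK/S)}$ against some $d$-lagged adversary with $\ell_t\in\{-1,0\}^K$ and $\|\ell_t\|_0\le S$ for all $t$.*

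Combining Theorem 3 with part (b) determines the minimax rate. Let $K\ge4$ and $16k^3K^2\ln^2T\le V\le T/k$. For the worst local predictor with memory $k$, the minimax regret against $3k$-lagged adversaries with $\mathcal E\le V$ is
$$\Theta\big(\sqrt{kV\ln K}\big).$$

The logarithm arises from a sequence of hard stages on shrinking sets of arms. After each stage, the adversary selects the surviving set so that the learner's posterior on the comparator is exactly uniform again. The proofs are in Appendix D.

## 4 Application II: Bounds That Depend Only on the Comparator

We now charge each arm for its own prediction error. In episode $s$, give arm $i$ the tag $\lfloor\log_2(1/p_{s,i})\rfloor$. For $s\in\mathcal T_{i,q}$, let $\zeta'_s$ be the amount by which episode $s$ increases the running value of $\big(\sum_{s'\in\mathcal T_{i,q}}\zeta_{s'}-\ln|\mathcal F|\big)_+$, and set
$$\rho_s(x)=601\,\zeta'_s\,x_i/p_{s,i}.\tag{3}$$
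In all other windows, $\zeta'_s=0$ and $\rho_s=0$.

**Theorem 6.** *For every $\gamma\ge2\lambda$, every $3k$-lagged adversary and every arm $a$, Algorithm 1 with rule (3) satisfies*
$$R_{T,a}\lesssim(\gamma+\ln|\mathcal F|)K\ln T+k\mathcal E_a/\gamma .$$
*In particular, given $V$, the choice $\gamma=\max\{2\lambda,\sqrt{kV/(K\ln T)}\}$ gives $R_{T,a}\lesssim\sqrt{kKV\ln T}+\Gamma$ for every arm with $\mathcal E_a\le V$.*

By Theorem 5(a), the leading term is optimal up to $\sqrt{\ln T}$.

**Corollary 7.** *The following bounds are attainable against $3k$-lagged adversaries. The learner does not know $a$, and nothing is assumed about the other arms.*

*(i) If $\mathbb E\sum_t(\ell_{t,a}-\ell_{t-1,a})^2\le V$ for a known $V$, then $R_{T,a}\lesssim\sqrt{KV\ln T}+K\ln T$, with $k=1$.*

*(ii) If $\mathbb E\sum_{t>k}(\ell_{t,a}-\sum_{u\le k}\theta_u\ell_{t-u,a})^2\le V$ for a known $V$ and an unknown $\theta\in[-2^k,2^k]^k$, then $R_{T,a}\lesssim\sqrt{kKV\ln T}+k(k+\ln T)K\ln T$.*

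*(iii) Suppose $\ell_{t,a}=g(t)$, where $g:\mathbb R\to[-1,1]$ is band-limited to $[-1/2,1/2]$, that is, entire of exponential type at most $1/2$. Then $R_{T,a}\lesssim K\ln^3T$, with $k=\lceil\log_2T\rceil$.*

*Proof.* Clip all predictions to $[-1,1]$. For (i), predict the previous loss.

For (ii), use the linear predictors whose coefficients lie on a grid of mesh $1/(kT)$. Then $\mathcal E_a\le2V+2/T$ and $\ln|\mathcal F|\lesssim k(k+\ln T)$.

For (iii), predict $\ell_{t,a}-\nabla^k\ell_{t,a}$, where $\nabla$ is the backward difference. This expression involves only the previous $k$ losses. Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function of type at most $\sigma$ that is bounded by one on $\mathbb R$ has $|g^{(k)}|\le\sigma^k$ on $\mathbb R$. Hence $|\nabla^k\ell_{t,a}|\le2^{-k}$ and $\mathcal E_a\le1$. ∎

The losses in (iii) can have variation and path length of order $T$, as $g(t)=\sin(t/2)$ shows.

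## 5 Conclusion and Future Works

With at least three arms, a dependence pattern supports optimistic regret bounds under bandit feedback exactly when it is local. In the leading term, memory $k$ costs a factor $\sqrt k$.

Several gaps remain. For oblivious adversaries, our upper and lower bounds differ by up to $\sqrt{\ln K}$. We have not optimized the constants, or the dependence on $k$ in the additive and stochastic terms. The predictor in Theorem 5(a) and (b) is discontinuous, so the factor $\sqrt k$ may be avoidable for well-conditioned linear predictors.

## Appendix A. Related Works

**Best-of-both-worlds bounds.** Our self-bounding argument follows Zimmert and Seldin (2021). Stability-penalty matching is due to Ito et al. (2024), and driving it by realized observations is due to Nguyen et al. (2025). Zhang (2026b) combines a BOBW guarantee with the optimal small-loss rate, which our theorems do not imply.

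**Data-dependent bounds.** Rakhlin and Sridharan (2013) and Wei and Luo (2018) give general bandit bounds for predictions that are available to the learner. The closest works to ours are Bubeck et al. (2019) and Zhang (2026a), both on the previous-loss predictor. The former cancels the stability term by biasing play toward a recently good arm, and treats likely and unlikely arms separately. The latter shows that this bias yields squared increments, and tunes with an estimator whose increments are bounded. React and Repeat build on these ideas.

Difference estimators appear in Chiang et al. (2013) and Thune and Seldin (2018), who have two observations per round. The hybrid regularizer comes from Bubeck et al. (2018). Rule (3) adapts the correction terms of Steinhardt and Liang (2014) and Wei and Luo (2018). The averaging of predictors follows Kivinen and Warmuth (1999). The logarithmic gap for sparse losses was raised by Kwon and Perchet (2016). Theorem 5(c) concerns signed losses and non-oblivious adversaries.

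## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

Given $U=u$, the variable $U'$ has density $2y/u^2$ on $(0,u]$. Its marginal density is therefore $2(1-y)\le2$, so $b\le2p$. The law of $A$ and the bound on $|p_jv_j|$ are immediate.

**Mean.** Let $g(y)=x_j$ for $y\in\mathcal I_j$, and let
$$M(u)=\mathbb E[g(U')\mid U=u]=\frac2{u^2}\int_0^uyg(y)\,dy .$$
The function $M$ is constant near zero, and $M'(u)=2(g(u)-M(u))/u$ almost everywhere. Hence
$$\begin{aligned}\mathbb E[(x_A-x_B)p_jv_j]&=\int_{\mathcal I_j}(g-M)-\int_0^1|\mathcal I_j\cap(0,u]|\,M'(u)\,du\\&=\int_{\mathcal I_j}(g-M)-\int_{\mathcal I_j}(M(1)-M)=p_j(x_j-M(1)).\end{aligned}$$

**Second moment.** Let $E$ be the event that exactly one of $A,B$ equals $i$. Since $v=0$ when $A=B$, it suffices to bound $\mathbb E[\mathbb 1_E\|v\|^2]$. On $E$, one of the two arms is $i$ and one is not, so $\mathbb P(E)\le3\tilde p_i$.

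The numbers $\nu_j=|\mathcal I_j\cap(0,U]|/U$ sum to one and satisfy $\nu_j\le p_j/U$. Dropping the negative cross terms gives
$$\sum_jp_jv_j^2\le\frac1{p_A}+\frac4U,\qquad \sum_jp_j^2v_j^2\le5 .$$
On $E$ we have $p_A\ge p_i$ because the arms are sorted. So $\mathbb E[\mathbb 1_E/p_A]\le3$. Also on $E$, one of the two endpoints $z$ of $\mathcal I_i$ satisfies $U'\le z<U$, and
$$\mathbb E\Big[\frac4U\,\mathbb 1\{U'\le z<U\}\Big]=\int_z^1\frac{4z^2}{u^3}\,du\le2 .$$
Finally, the last inequality in (1) gives, for every vector $g$,
$$\|g\|^2\le\omega_i\Big(\sum_jp_jg_j^2+\frac1{\tilde p_i}\sum_jp_j^2g_j^2\Big).\tag{4}$$
Therefore $\mathbb E[\mathbb 1_E\|v\|^2]\le\omega_i(3+4+15)$. ∎

### B.2 Stability Proofs

**Lemma 8.** *Let $D$ be the Bregman divergence of the objective. If $|p_ig_i|\le\gamma/2$ for all $i$, then $\langle g,p-x\rangle-D(x,p)\le\|g\|^2$ for all $x\in\mathcal X$.*

*Proof.* We argue in one coordinate and drop its index. If $x\le p$, the second derivative on $[x,p]$ is at least $1/(pw(p))$, and completing the square gives the claim.

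If $x>p$, the second derivative at $y\in[p,x]$ is at least $p/(w(p)y^2)$. Put $z=x/p-1$ and $\theta=|g|w(p)\le1/2$. The left side is at most
$$\frac p{w(p)}\big(\theta z-z+\ln(1+z)\big)\le\frac p{w(p)}\big(-\theta-\ln(1-\theta)\big)\le\frac{p\,\theta^2}{w(p)}=pw(p)g^2 .$$
∎

### B.3 Proof of Lemma 2

**Conditioning.** Let $\xi_s$ denote the learner's randomness for episode $s$, or for window $s$ if that window lies outside all episodes. Let $\mathbb E_s$ condition on the adversary's randomness and on $(c_{s'},\xi_{s'})_{s'\le s-2}$.

This information determines $F_{s-1}$ and the tags and predictor weights that episode $s$ would use. It also determines all plays up to window $s-3$, and hence, by the lag, all losses up to window $s$. The variables $c_{s-1},c_s,\xi_s$ are independent of it. So for each $t\in W_s$ and each mode, episode $s$ occurs with that mode and $\tau=t$ with conditional probability $1/(4\cdot3\cdot k)=1/\kappa$.

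Fix $s\ge2$. Take $p$, $\omega$, $\|\cdot\|$ and the predictions $m_t$ from the state at the start of window $s-1$. For $t\in W_s$, put $\bar\ell_t=(\ell_t+m_t)/2$ and $\delta_t=(\ell_t-m_t)/2$. Let $\mu_t$ be the $\omega$-weighted mean of $\bar\ell_t$, and define
$$\mathsf V_s=\sum_{t\in W_s}\sum_i\omega_i(\bar\ell_{t,i}-\mu_t)^2,\qquad \mathsf E_s=\sum_{t\in W_s}\sum_i\omega_i\delta_{t,i}^2,\qquad L_s=\sum_{t\in W_s}\ell_t .$$

**The estimates.** In Compare, $Y=\bar\ell_{\tau,A}-\bar\ell_{\tau,B}\pm(\delta_{\tau,A}+\delta_{\tau,B})$ with an independent fair sign. Up to multiples of $\mathbf 1$, Compare therefore contributes $\sum_t\bar\ell_t$ to $\mathbb E_s\hat\ell_s$, by Lemma 1, and Repeat contributes $\sum_t\delta_t$. Thus
$$\mathbb E_s\hat\ell_s\in L_s+\mathbb R\mathbf 1,\qquad |p_j\hat\ell_{s,j}|\le4\kappa,\qquad \mathbb E_s\zeta_s=\kappa\mathsf E_s .\tag{5}$$

When $A\ne B$, the average of $Y^2$ over the sign is at most $2\sum_{i\in\{A,B\}}((\bar\ell_{\tau,i}-\mu_\tau)^2+\delta_{\tau,i}^2)$. By Lemma 1, Compare contributes at most $44\kappa(\mathsf V_s+\mathsf E_s)$ to $\mathbb E_s\|\hat\ell_s\|^2$. By (4), $\|e_i-p_i\mathbf 1\|^2\le3\omega_ip_i$, so Repeat contributes at most $6\kappa\mathsf E_s$. Hence
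$$\mathbb E_s\|\hat\ell_s\|^2\le50\kappa(\mathsf V_s+\mathsf E_s).\tag{6}$$

**The learner's loss.** Ignoring the switch in React, the arm played in any round of an episode has law
$$\tfrac13\Big(\tfrac{p+b}2+\tfrac{3p-b}2+p\Big)=p .$$
Let $\mathrm{Cov}_\omega$ denote covariance across arms with the unnormalized weights $\omega$. The switch changes the conditional expected loss of window $s$ by
$$-\frac\lambda\kappa\sum_{t\in W_s}\mathrm{Cov}_\omega(m_t,\ell_t)=-\frac\lambda\kappa\sum_{t\in W_s}\mathrm{Cov}_\omega(\bar\ell_t-\delta_t,\bar\ell_t+\delta_t)\le-300\kappa(\mathsf V_s-\mathsf E_s).$$
The first window and the leftover rounds cost at most $4k$. Replacing $e_a$ by $u_a$ costs at most $2K$. Therefore
$$R_{T,a}\le2K+4k+\mathbb E\sum_{s=2}^n\big(\langle L_s,p_s-u_a\rangle-300\kappa(\mathsf V_s-\mathsf E_s)\big).\tag{7}$$

**The FTRL inequality.** Let $D_s$ be the Bregman divergence of $F_s$ at $(p_{s+1},p_s)$. Optimality of $p_s$ and convexity of $\rho_s$ give
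$$F_{s+1}(p_{s+1})\ge F_s(p_s)+D_s+\langle\hat\ell_s,p_s\rangle+\rho_s(p_s)+\langle\hat\ell_s+g_s,p_{s+1}-p_s\rangle .$$
The update is nonzero only if episode $s$ occurs, in which case $F_s=F_{s-1}$. So we may apply Lemma 8 to $2(\hat\ell_s+g_s)$ with the norm fixed above:
$$\langle\hat\ell_s+g_s,p_s-p_{s+1}\rangle\le\tfrac12D_s+4\|\hat\ell_s\|^2+4\|g_s\|^2 .$$
Moreover, $4\|g_s\|^2\le4(601\zeta_s)^2/\gamma\le\zeta_s$. Sum over $s$, and use $F_{n+1}(p_{n+1})\le F_{n+1}(u_a)$ together with $0\le F_1\le\gamma K\ln T$. This gives
$$\sum_s\Big(\langle\hat\ell_s,p_s-u_a\rangle+\tfrac12D_s\Big)\le\gamma K\ln T+\sum_s\big(4\|\hat\ell_s\|^2+\zeta_s+\rho_s(u_a)-\rho_s(p_s)\big).\tag{8}$$

**Combining the bounds.** We have $p_s=p_{s-1}$ whenever $\hat\ell_s\ne0$. So (5) implies
$$\mathbb E\langle L_s,p_{s-1}-u_a\rangle=\mathbb E\langle\hat\ell_s,p_s-u_a\rangle .$$
Lemma 8 applied to $-2\mathbb E_s\hat\ell_s$, followed by Jensen's inequality, gives
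$$\langle L_s,p_s-p_{s-1}\rangle\le\tfrac12D_{s-1}+2\,\mathbb E_s\|\hat\ell_s\|^2 .$$
Insert these two relations and (8) into (7). The divergences cancel. By (5) and (6),
$$6\,\mathbb E_s\|\hat\ell_s\|^2-300\kappa(\mathsf V_s-\mathsf E_s)\le600\kappa\mathsf E_s=600\,\mathbb E_s\zeta_s .$$
This proves the lemma. ∎

## Appendix C. Proofs of the Upper Bounds in Sections 3 and 4

### C.1 Technical Lemmas

**Lemma 9.** *For every arm $i$, tag $q$ and $f\in\mathcal F$,*
$$\sum_{s\in\mathcal T_{i,q}}\zeta_s\le\sum_{s\in\mathcal T_{i,q}}\zeta_s(f)+\ln|\mathcal F| .$$

*Proof.* The coefficient $\eta=\kappa^2\omega_i/r_i$ is at most $1/2$, so $y\mapsto e^{-\eta y^2}$ is concave on $[-1,1]$. Hence $e^{-\zeta_s}\ge\sum_f\pi(f)e^{-\zeta_s(f)}$. Multiply over $s\in\mathcal T_{i,q}$. The right side telescopes to $|\mathcal F|^{-1}\sum_f\exp(-\sum_s\zeta_s(f))$. ∎

Write $\mathcal T_i=\bigcup_q\mathcal T_{i,q}$. As in (5),
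$$\mathbb E_s\big[\mathbb 1\{s\in\mathcal T_i\}\,\zeta_s(f)\big]=3k\,\omega_i\sum_{t\in W_s}(\ell_{t,i}-m^f_{t,i})^2.\tag{9}$$

### C.2 Proof of Theorem 3

The vector $\nabla h_\alpha(p)-\mathbf 1/(1-\alpha)$ has entries $(p_i^{\alpha-1}-1)/(1-\alpha)\ge0$. Their $p$-weighted sum is $\alpha h_\alpha(p)$. So (2) is a valid penalty rule. Since $\rho_s(u_a)\le0$ and $\rho_s(p_s)=-\zeta_s$, Lemma 2 gives
$$R_T\lesssim\Gamma+\mathbb EZ,\qquad Z=\sum_s\zeta_s .$$

**Adversarial regime.** Fix $f_1,\dots,f_K\in\mathcal F$, and put
$$\varepsilon_{t,i}=\ell_{t,i}-m^{f_i}_{t,i},\qquad B_\alpha=\mathbb E\sum_{s\ge2}\sum_{t\in W_s}\sum_ip_{s-1,i}^{1-\alpha}\varepsilon_{t,i}^2 .$$
Fix $q\ge1$ and $\alpha\in\{1/2,\alpha_q\}$. Episodes with tag at most $q$ contribute at most $2^{q+1}$ to $Z$. Once the tag exceeds $q$, the episodes with tag $q$ have contributed at least $2^q-1$, so $\beta_\alpha\ge2^q/(6H_\alpha)$. Apply Lemma 9 to all tags above $q$, and then use (9) and (1):
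$$\mathbb EZ\le2^{q+1}+18kH_\alpha B_\alpha2^{-q}+K(1+\log_2T)\ln|\mathcal F| .\tag{10}$$

For $\alpha=1/2$, let every $f_i$ be the minimizer in $\mathcal E_\infty$. Then $H_\alpha\le4\sqrt K$ and $B_\alpha\le\sqrt K\mathcal E_\infty$. Optimizing $q$ gives the term $\sqrt{kK\mathcal E_\infty}$.

For the other term, let $f_i$ be the minimizer in $\mathcal E_i$. Put $V=\max(1,\mathcal E)$ and $\Lambda=\Lambda(V)$. Take the least $q\ge1$ with $4^q\ge kV\Lambda$, and let $\alpha=\alpha_q=1-1/\theta$. Since $V\le4^q/k\le4V\Lambda$,
$$\Lambda\ge\theta\ge\max\{2,\Lambda-\ln(4\Lambda)\}\ge\Lambda/3 .$$
We have $B_\alpha\le V$, and Hölder's inequality gives $B_\alpha\le(4T)^{1-\alpha}V^\alpha$. Hence $B_\alpha\le2V\max(1,V/T)^{-1/\theta}$. Since $H_\alpha\le2\theta K^{1/\theta}$,
$$H_\alpha B_\alpha\le4\theta Ve^{\Lambda/\theta}\le4e^3V\Lambda .$$
Now (10) gives $\mathbb EZ\lesssim\sqrt{kV\Lambda}+\Gamma$. If $\mathcal E<1$, the first term is absorbed by $\Gamma$.

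**Self-bounding regime.** Fix $\alpha\in\{1/2,\alpha_0\}$. Put $h_s=h_\alpha(p_s)$ and
$$y_s=\frac1{H_\alpha}+\sum_{s'<s}\frac{\zeta_{s'}}{3h_{s'}} .$$
The coefficient $\beta_{s,\alpha}$ in $F_s$ is at least $y_s-1/H_\alpha$. Since $KH_\alpha/T\le h_s\le H_\alpha$,
$$\sum_s\frac{\zeta_s}{3h_sy_{s+1}}\le\ln\frac{y_{n+1}}{y_1}\le2\ln T,\qquad \zeta_sh_sy_{s+1}\le\zeta_sh_s\beta_{s,\alpha}+2\zeta_s .$$
The Cauchy–Schwarz inequality yields
$$(\mathbb EZ)^2\le6\ln T\Big(\mathbb E\sum_s\zeta_sh_s\beta_{s,\alpha}+2\,\mathbb EZ\Big).\tag{11}$$
By (5) and (1), with $p=p_{s-1}$,
$$\mathbb E_s[\zeta_sh_s\beta_{s,\alpha}]\le\kappa\sum_{t\in W_s}h_\alpha(p)\sum_i\tilde p_i^{1-\alpha}\delta_{t,i}^2 .$$
Each summand over $t$ is $\lesssim G\langle\Delta,p\rangle$, for the following reasons.

- For $\alpha=1/2$, it is at most $8(\sum_{i\ne i^*}\sqrt{p_i})^2\le8\langle\Delta,p\rangle\sum_{i\ne i^*}1/\Delta_i$.
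- For $\alpha=\alpha_0$, we have $h_\alpha(p)\lesssim(1-p_{i^*})^\alpha\ln K$ and $\tilde p_i\le1-p_{i^*}$ for all $i$. Under the additional assumption, the summand is therefore $\lesssim\nu(1-p_{i^*})\ln K\le\langle\Delta,p\rangle\,\nu\ln K/\Delta_{\min}$.

Repeat episodes alone give $\mathbb P(I_t=i)\ge\mathbb Ep_{s-1,i}/24$ for $t\in W_s$. So the expected sum in (11) is $\lesssim kG(R_T+C)$. It follows that
$$R_T\lesssim\sqrt{kG(R_T+C)\ln T}+\Gamma .$$
Solving for $R_T$ completes the proof. ∎

### C.3 Proof of Theorem 6

Rule (3) is valid because $0\le\zeta'_s\le\zeta_s$. By the definition of $\zeta'_s$,
$$\sum_s\big(601\zeta_s-\rho_s(p_s)\big)=601\sum_s(\zeta_s-\zeta'_s)\le601K(1+\log_2T)\ln|\mathcal F| .$$
By Lemma 9, $\sum_{s\in\mathcal T_{i,q}}\zeta'_s\le\sum_{s\in\mathcal T_{i,q}}\zeta_s(f)$ for every $f$. Within $\mathcal T_{i,q}$, the probabilities $p_{s,i}$ differ by at most a factor of two. Taking $f$ to be the minimizer in $\mathcal E_i$ and using (9) and (1),
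$$\mathbb E\sum_{s\in\mathcal T_i}\frac{\zeta'_s}{p_{s,i}}\le2\,\mathbb E\sum_{s\in\mathcal T_i}\frac{\zeta_s(f)}{p_{s,i}}\le\frac{6k\mathcal E_i}\gamma .$$
The vector $u_a$ puts mass $1/T$ on each $i\ne a$, and $\mathcal E_i\le4T$. Hence $\mathbb E\sum_s\rho_s(u_a)\lesssim k(\mathcal E_a+K)/\gamma$. The theorem follows from Lemma 2. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Relabel the arms so that $(3,u)\in D_1$ for some $u\le k$. Put $g=1/(16\sqrt T)$ and $\epsilon=1/(2\sqrt T)$.

Under $\mathbb P_\pm$, the losses $\ell_{t,1}\in\{\pm1/4\}$ for $k<t\le T$ are i.i.d. with mean $\pm g$. For all other $t$, set $\ell_{t,1}=0$. Let
$$\ell_{t,2}=0,\qquad \ell_{t,3}=7/8+\epsilon\,\ell_{t+u,1},\qquad \ell_{t,i}=1\quad(i>3).$$
The predictor recovers $\ell_{t,1}$ exactly from $\ell_{t-u,3}$. For the other arms it uses the constants $0$, $7/8$ and $1$. Thus $\mathcal E\le1$.

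Let $N$ count the rounds $t>k$ with $I_t=1$ and $I_{t-u}\ne3$. The event that round $t$ is counted is independent of $\ell_{t,1}$. Every other pull of arm 1 after round $k$ gains at most $1/4$. It is matched with a distinct pull of arm 3, which costs at least $3/4$. So the learner's expected loss under $\mathbb P_\pm$ is at least $\pm g\,\mathbb E_\pm N$.

Compare with arm 2 under $\mathbb P_+$ and with arm 1 under $\mathbb P_-$. The two regrets sum to at least
$$g\,(T-k+\mathbb E_+N-\mathbb E_-N).$$
The KL divergence between the two laws of the loss sequence is at most $69g^2T$. By Pinsker's inequality, their total variation distance is at most $1/2$. The sum of the regrets is therefore at least $g(T-k)/2\ge\sqrt T/64$. ∎

### D.2 Chaining Hard Stages

We use an auxiliary *hint game*. In round $t$ the adversary draws a *record* $(M_t,X_t)\in\mathbb R^K\times\mathbb R^K$. If $I_{t-k}=\dots=I_{t-1}=j$, the learner is shown the hint $M_{t,j}$. It then chooses $I_t$, and sees and suffers $X_{t,I_t}$. In an *idle* round, $M_t=X_t=0$.

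We average over a random comparator $a$ and a randomized adversary, so we may assume that the learner is deterministic. In each round the hint will take at most two values. So, given the learner's past observations, the set $C_t$ of arms it may play has $|C_t|\le2$.

A *stage* has a set $\mathcal N$ of $N\ge4$ arms, a length $\tau$, a gap $g$ and a step $\varepsilon$. It consists of finitely supported record laws $P_0$ and $(P_i)_{i\in\mathcal N}$ with the following properties, for every learner and every earlier history.

- **(S1)** Under $P_0$ and under $P_i$, the conditional expected regret against $i$ in a round is nonnegative. Under $P_i$, it is at least $g$ if $i\notin C_t$.
- **(S2)** Given the past, the likelihood ratio of a round's observation under $P_i$ relative to $P_0$ lies in $[1-\varepsilon,1+\varepsilon]$. Let $v_{t,i}$ be its conditional variance under $P_0$. If all $\tau$ records follow $P_0$, then $\mathbb E_0\sum_{t,i}v_{t,i}\le N/256$.

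**Lemma 10.** *(a) A stage with $\varepsilon\le1/2$ yields an oblivious adversary with $R_T\ge g\tau/4$.*

*(b) Let $N_{l+1}=N_l/16$ for $l<J$. Suppose that every set of $N_l$ arms carries a stage with parameters $(\tau_l,g_l,\varepsilon_l)$, where $\varepsilon_ld\le1/2$. Then a $d$-lagged adversary forces $R_T\ge\frac1{16}\sum_lg_l\tau_l$, using these stages separated by $d$ idle rounds.*

*Proof.* (a) Draw $a$ uniformly from $\mathcal N$, and draw the records independently from $P_a$. We have $-\ln x\le1-x+(1-x)^2$ for $x\ge1/2$. So the KL divergence of the learner's view under $P_0$ from its view under $P_a$ is at most $\mathbb E_0\sum_tv_{t,a}$.

By (S2) and Pinsker's inequality, the total variation distance is at most $1/4$ on average over $a$. Hence $\mathbb P(a\in C_t)\le2/N+1/4\le3/4$, and (S1) gives the claim.

(b) We maintain the following invariant. At the start of each stage, given the learner's view and the sets chosen so far, $a$ is uniform on the current set $\mathcal N$.

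*One stage.* Start with $\mathsf L_{0,i}=1$ for $i\in\mathcal N$. Call $i$ *open* in round $t$ of the stage if $\mathsf L_{t',i}\in[1/2,2]$ for all $t'\le t-d$. If $i$ is open, obtain $\mathsf L_{t,i}$ by multiplying $\mathsf L_{t-1,i}$ by the ratio in (S2). Otherwise leave it unchanged.

The adversary draws the record from $P_a$ if $a$ is open, and from $P_0$ if not. This rule is $d$-lagged. It makes $\mathsf L_{t,i}$ the likelihood ratio of the learner's view in this stage under $a=i$, relative to using $P_0$ throughout.

After the last value before its first exit from $[1/2,2]$, each $\mathsf L_{\cdot,i}$ is updated at most $d$ times. Since $\varepsilon d\le1/2$, we always have $\mathsf L_{t,i}\in[1/4,4]$.

Under $P_0$, each $\mathsf L_{\cdot,i}$ is a martingale whose final variance is at most $16\,\mathbb E_0\sum_tv_{t,i}$. By Kolmogorov's inequality and (S2), the expected number of arms that ever close is at most $64N/256=N/4$. Therefore, in every round,
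$$\mathbb P(a\text{ open},\,a\notin C_t)=\frac1N\sum_i\mathbb E_0\big[\mathsf L_{t-1,i}\,\mathbb 1\{i\text{ open},\,i\notin C_t\}\big]\ge\frac{3N/4-2}{4N}\ge\frac1{16}.$$
By (S1), the stage contributes at least $g\tau/16$ to the regret.

*Restoring the invariant.* At the end of the stage, the posterior is $\pi_i=\mathsf L_{\tau,i}/\sum_j\mathsf L_{\tau,j}\le16/N$. With $N'=N/16$, the vector $N'\pi$ lies in $[0,1]^{\mathcal N}$ and has integer sum $N'$. It is therefore a convex combination of indicator vectors of $N'$-element sets. Let $\mu$ be the corresponding distribution on sets.

The adversary draws the next set $\mathcal N'$ from $\mu$ conditioned on containing $a$. For every set $\mathcal A$ and every $i\in\mathcal A$,
$$\mathbb P(a=i,\ \mathcal N'=\mathcal A\mid\text{past})=\pi_i\,\frac{\mu(\mathcal A)}{N'\pi_i}=\frac{\mu(\mathcal A)}{N'} .$$
So $a$ is uniform on $\mathcal N'$. The idle rounds ensure that this choice respects the lag.

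Finally, the average of the regret over $a$ is at least the claimed bound, so some fixed $a$ attains it. ∎

### D.3 Proof of Theorem 5(c)

Take $M_t=0$, so that the hint game is the ordinary bandit problem. For $N\ge\max(S,4)$, put
$$\theta=\frac S{2N},\qquad \varepsilon=\frac N{16\sqrt{S\tau}} .$$
Arms outside $\mathcal N$ have loss zero. Under $P_0$, each arm in $\mathcal N$ has loss $-1$ with probability $\theta$, and loss zero otherwise. Under $P_i$, this probability is $\theta(1+\varepsilon)$ for arm $i$.

For $\varepsilon\le1$, these marginals lie in $[0,1]$ and sum to at most $S$. They can therefore be realized by vectors with at most $S$ nonzero entries. Only the marginals affect the learner.

Property (S1) holds with $g=\theta\varepsilon$, so $g\tau=\sqrt{S\tau}/32$. Only the played arm has $v_{t,i}\ne0$, and $v_{t,i}\le2\theta\varepsilon^2=N/(256\tau)$. This proves (S2).

Use $J=1+\lfloor\log_{16}(K/\max(S,4))\rfloor$ stages with $N_J=\max(S,4)$, each of length $\tau=\lfloor T/J\rfloor-d$. We have $\frac16\ln(eK/S)\le J\le\ln(eK/S)$. The assumption on $T$ gives $\tau\ge T/(2J)$ and $\varepsilon d\le1/2$. Lemma 10(b) now yields $R_T\gtrsim J\sqrt{ST/J}=\sqrt{STJ}$. ∎

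### D.4 Proof of Theorem 5(a) and (b)

**The stage.** Let $\tau$ be a multiple of $k$, and put
$$g=\frac1{300}\sqrt{N/\tau},\qquad \varepsilon=16kg .$$
We will ensure that $\varepsilon\le1/2$. All record entries are $\pm1/2$, and arms outside $\mathcal N$ have $M=X=1/2$. The entries of the arms in $\mathcal N$ are drawn as follows.

- With probability $1-g$, the record is *ordinary*. Draw one fair sign. Each of the $2N$ entries copies this sign and flips it independently with probability $1/(2k)$.
- With probability $g$, the record is *special*. All entries are $1/2$, except that $M_{t,i}=X_{t,i}=-1/2$ under $P_i$.

In an ordinary record, all arms in $\mathcal N$ have the same expected loss given $M_t$, and the other arms are no better. In a special record under $P_i$, every other arm loses one more than $i$. This proves (S1).

For (S2), the laws of the observation under $P_0$ and $P_i$ differ by moving mass $g$ from the all-positive outcome to some outcome $o_i$. These two outcomes differ for at most two arms $i$: the arm whose hint is shown, and the arm played in the all-positive outcome. Suppose they differ.

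Under $P_0$, the all-positive outcome has probability at least $1/16$. So does $o_i$ if it is all-negative. If $o_i$ has mixed signs, its probability is at least $1/(16k)$. So the likelihood ratio lies in $[1-\varepsilon,1+\varepsilon]$. Moreover, $v_{t,i}\le32g^2$ in the all-negative case and $v_{t,i}\le32kg^2$ in the mixed case.

A mixed $o_i$ means that the learner leaves the hinted arm upon seeing the hint value in $o_i$. That value has $P_0$-probability at least $1/4$. Departures from a hinted arm are at least $k$ rounds apart. So the expected number of rounds with a mixed $o_i$ is at most $4\tau/k$, and
$$\mathbb E_0\sum_{t,i}v_{t,i}\le64g^2\tau+64kg^2\cdot\frac{4\tau}k=320g^2\tau\le\frac N{256}.$$

Finally, $\mathbb E(X_{t,i}-M_{t,i})^2\le1/k$ for $i\in\mathcal N$ under every record law. For the other arms this quantity is zero.

**From the hint game to a local predictor.** We use standard parity secret sharing. Begin with $k$ idle rounds. For every $t$ and $i$, let $\sigma_{t,i,1},\dots,\sigma_{t,i,k}$ be independent fair signs, with one exception: if round $t$ belongs to a stage, choose $\sigma_{t,i,1}$ so that $\prod_u\sigma_{t,i,u}=2M_{t,i}$. For a small $\epsilon>0$, define the actual losses by
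$$\ell_{t,i}=X_{t,i}+\epsilon\sum_{u=1}^k2^{-u}\sigma_{t+u,i,u}.$$
The value $\ell_{t,i}$ determines $X_{t,i}$ and these $k$ signs. The schedule of stages is deterministic. So $m_{t,i}=M_{t,i}$ is a fixed function of $\ell_{t-k,i},\dots,\ell_{t-1,i}$, that is, a local predictor with memory $k$.

A learner that misses any of these $k$ losses sees only independent fair signs among the shares of $M_{t,i}$. Hence every bandit algorithm can be simulated in the hint game. The vector $\ell_t$ uses records up to round $t+1$, so a $(d+1)$-lagged adversary in the hint game gives a $d$-lagged bandit adversary.

Choose $\epsilon$ so small that the perturbation changes each $\mathcal E_i$ by at most $1/K$, and the regret by at most half of the lower bound below.

**Part (a).** Use one stage with $N=K$ and $\tau=k\lfloor(V-1)/K\rfloor\ge kV/(2K)$. The assumptions give $k+\tau\le T$ and $\varepsilon\le1/2$. Also $\mathcal E_i\le\tau/k+1/K\le V/K$. Lemma 10(a) yields $R_T\gtrsim\sqrt{K\tau}\gtrsim\sqrt{kV}$.

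**Part (b).** Let $J=1+\lfloor\log_{16}(K/4)\rfloor$, so that $\frac15\ln K\le J\le\ln K$. Put
$$N_l=4\cdot16^{J-l},\qquad z=\Big\lfloor\frac{V-1}{JN_1}\Big\rfloor,\qquad \tau_l=kz\,16^{l-1}.$$
Then $N_l\tau_l=kzN_1\ge kV/(2J)$ for every $l$, and $\mathcal E\le JzN_1+1\le V$.

The lower bound on $V$ gives $\varepsilon_l(d+1)\le1/2$. The number of rounds used is at most
$$k+J(d+1)+kV/3\le kV\le T .$$
Lemma 10(b), applied with lag $d+1$, yields
$$R_T\gtrsim J\sqrt{kV/J}\gtrsim\sqrt{kV\ln K}.$$
∎
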